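# A Doubly Logarithmic Sample Threshold for Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data each machine needs in clustered federated learning with $k$ clusters. We work under the assumptions used by Ghosh et al. (2020) to analyze the Iterative Federated Clustering Algorithm (IFCA): strongly convex and smooth population losses, bounded variance, and a warm start. Their analysis requires a local sample size linear in $k$, and standard robust estimation reduces this to $\log k$. We show that the right dependence is doubly logarithmic. Let $\rho$ be the signal-to-noise ratio of one stochastic gradient. We give an algorithm with which a machine finds its cluster from $n$ samples whenever $\rho\gtrsim(\log k)^{1/n}$, for any dimension and condition number. With $3n+1$ samples per machine, all the models can then be learned without an error floor. Conversely, when $1\le\rho\le c(\log k)^{1/n}/(\log\log k)^9$, we construct instances with smooth sample losses on which every algorithm mislabels half of the machines in expectation. On closely related instances, no algorithm can improve on the warm start. Both lower bounds hold for any number of machines.

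## 1 Introduction

In clustered federated learning, the machines fall into $k$ hidden groups, and each group has its own optimal model. Machines are typically plentiful, while each one holds little data. It is therefore natural to ask how small the local datasets can be before no number of machines can compensate.

Ghosh et al. (2020) analyze this problem under weak conditions. Only the population losses are required to be strongly convex and smooth. The loss of an individual data point may have any shape, provided its value and gradient have bounded variance at each fixed parameter. Their algorithm, IFCA, assigns each machine to the model with the smallest local loss. A union bound over the competing models leads to a sample requirement proportional to $k$. Replacing averages by medians of means improves this to $\log k$, which is the usual cost of choosing among $k$ candidates.

In this paper, we determine how far the dependence on $k$ can be reduced. Let $\lambda$ be the strong convexity constant, $\Delta$ the separation of the optimal models, and $v^2$ the gradient variance, and put $\rho=\lambda^2\Delta^2/v^2$. For $\rho\ge1$, we show that $n$ samples reveal a machine's cluster when $\rho$ exceeds
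$$(\log k)^{1/n},$$
and not otherwise, up to a factor polynomial in $\log\log k$. At constant $\rho$, this means that $O(\log\log k)$ samples suffice and $\Omega(\log\log k/\log\log\log k)$ are necessary. The same two bounds hold for learning the models from arbitrarily many machines.

The upper bound avoids the union bound altogether. One sample raises the weight that a machine places on its true cluster from $e^{-H}$ to roughly $e^{-H/\rho}$. The lower bound shows that this rate of progress is essentially the best possible. In our construction the cluster identity is a secret, each data point is a share of it, and no $n$ shares determine it. Nevertheless, a single share gives an accurate gradient at any fixed parameter.

**Notation.** We write $[r]=\{1,\ldots,r\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for multilinear forms. Logarithms are natural. The symbols $c,c_0,c_1,\ldots$ denote positive universal constants, and $x\gtrsim y$ means $x\ge cy$ for a large enough $c$.

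## 2 Related Work

The closest work is that of Ghosh et al. (2020), whose assignment rule was also proposed by Mansour et al. (2020). If $\eta^2$ bounds the variance of the loss, Lemma 3 of Ghosh et al. bounds the probability of a wrong assignment from $n$ samples by $O(k\eta^2/(\lambda^2\Delta^4n))$. Their Assumption 6 requires this quantity to be small.

Two improvements follow from standard tools. Medians of means (see Lugosi and Mendelson, 2019) need $O((1+\eta^2/(\lambda^2\Delta^4))\log k)$ samples. Local accelerated stochastic gradient descent (Ghadimi and Lan, 2013) needs a number of samples that is free of $k$, but grows like the square root of the condition number. We are not aware of an earlier bound below $\log k$ that is uniform in the condition number. Nor do we know of a lower bound for all algorithms that grows with $k$ at fixed $\rho\geq 1$.

### 2.1 Clustered Learning and Grouped Samples

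Harshvardhan et al. (2022) and Armacki et al. (2022) dispense with the warm start by clustering locally trained models, and they assume convex sample losses. Werner et al. (2023) cluster gradients. They require a separation of at least the noise level divided by the cluster fraction, and they prove a lower bound for two-component mixtures with one observation per client. Kong et al. (2020) and Su et al. (2022) treat linear regression with small local datasets.

Without any structure, a mixture of $k$ distributions is identifiable from groups of $2k-1$ samples, and this is sharp (Vandermeulen and Scott, 2019). Fewer samples suffice under linear independence conditions (Allman et al., 2009; Vandermeulen and Saitenmacher, 2022). Our passage from noisy labels to models is a standard application of these ideas to the model of Dawid and Skene (1979).

### 2.2 Stochastic Optimization and Related Techniques

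Foster et al. (2019) study the setting in which a sample reveals its entire loss function and the gradient variance is bounded. Their nearly smoothness-free bounds require convex sample losses. Kale et al. (2021) show that particular algorithms can fail when only the population loss is convex.

Our algorithm uses the multiplicative update of Cesa-Bianchi et al. (2007), in a form resembling stochastic localization (Eldan, 2013). Comparing two noisy gradient processes in relative entropy is familiar from generalization bounds (Negrea et al., 2019; Li et al., 2020). So is the use of one round's posterior as the next round's prior (Wu et al., 2024).

Our lower bound uses replicated secret sharing (Ito et al., 1987) and a chain function in the style of Nesterov (2004), with flat regions as in Woodworth and Srebro (2016). A coordinate that is missed by every sample also appears in Shalev-Shwartz et al. (2009). The new step is to turn shares into smooth losses whose average is strongly convex and whose noise is small.

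## 3 Problem Formulation

There are $m$ machines and $k\ge3$ distributions $\mathcal D_1,\ldots,\mathcal D_k$. Each machine independently joins cluster $j$ with probability $p_j>0$ and draws $n$ i.i.d. points from $\mathcal D_j$. The loss $f(\theta;z)$ is differentiable in $\theta\in\mathbb R^d$. We write
$$F^j(\theta)=\mathbb E_{z\sim\mathcal D_j}f(\theta;z),\qquad \theta_j^*=\operatorname{argmin}_\theta F^j(\theta),\qquad F(\theta;Z)=\frac1{|Z|}\sum_{z\in Z}f(\theta;z).$$
Ghosh et al. treat the partition of the machines as fixed. Our bounds on the labeling error hold conditionally on the partition. A lower bound for a random partition implies the same bound for some fixed partition.

**Assumption 1.** Each $F^j$ is $\lambda$-strongly convex and $L$-smooth.

**Assumption 2.** For all $\theta$ and $j$, and for $z\sim\mathcal D_j$, we have $\mathbb E\nabla f(\theta;z)=\nabla F^j(\theta)$,
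$$\mathbb E\|\nabla f(\theta;z)-\nabla F^j(\theta)\|^2\le v^2,\qquad\text{and}\qquad \mathbb E(f(\theta;z)-F^j(\theta))^2\le\eta^2.$$

**Assumption 3.** For all $j\ne j'$, $\|\theta_j^*-\theta_{j'}^*\|\ge\Delta$.

**Assumption 4.** We are given models $\theta_1,\ldots,\theta_k$ with $\|\theta_j-\theta_j^*\|\le\frac15\sqrt{\lambda/L}\,\Delta$.

Assumption 4 is the initialization condition of Ghosh et al. with closeness parameter $\alpha_0=3/10$. Algorithms know $f,\lambda,L,v,\Delta$ and the given models. The *signal-to-noise ratio* is
$$\rho:=\lambda^2\Delta^2/v^2 .$$
Our upper bounds do not involve $\eta$. Our lower bound has $\eta=v\Delta$, so there $\rho$ also equals the ratio $\lambda^2\Delta^4/\eta^2$ that governs IFCA.

We consider two tasks: estimating the cluster identity of a machine, and estimating the models $\theta_j^*$ to arbitrary accuracy as $m\to\infty$.

## 4 Algorithm

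We first show that the factor $k$ is unavoidable for the assignment rule of IFCA. We then present a replacement.

### 4.1 The Smallest-Loss Rule

Let $d=k$, $\theta_j=\theta_j^*=\Delta e_j/\sqrt2$, and $F^j(\theta)=\frac\lambda2\|\theta-\theta_j^*\|^2$. Fix a smooth function $B:\mathbb R^d\to[0,1]$ with $B(0)=1$ and $\|\nabla B\|\le c$, supported in the open ball of radius $1/2$. A data point from cluster $j$ has loss
$$F^j(\theta)+\xi\, n\lambda\Delta^2\,B\big((\theta-\theta_J^*)/\Delta\big).$$
Here $J$ is uniform on $[k]\setminus\{j\}$. Independently, $\xi$ takes each of the values $\pm1$ with probability $1/(2n)$ and is zero otherwise.

The bumps have disjoint supports, so Assumption 2 holds with $\eta^2=n\lambda^2\Delta^4/(k-1)$ and $v=c\eta/\Delta$. With probability at least $1/(2e)$, one of a machine's $n$ points has $\xi=-1$ and all the others have $\xi=0$. A wrong model then has empirical loss $-\lambda\Delta^2/2$, while the right model has loss zero. The smallest-loss rule therefore fails with constant probability at $n=(k-1)\eta^2/(\lambda^2\Delta^4)$.

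### 4.2 Iterative Shortlisting

Our algorithm runs on a single machine. It splits the local data into batches of size $b$ and maintains a probability vector over the $k$ models. Set
$$r=\frac\Delta5,\qquad G=L\Big(\Delta+\max_{j,j'}\|\theta_j-\theta_{j'}\|\Big),\qquad \gamma=\frac{\lambda}{8G},\qquad q=\frac{75v^2}{bG^2d}.$$

For a probability vector $w$, let $\theta(w)$ be a minimizer over $\mathbb R^d$ of
$$\sum_jw_j(\|\theta-\theta_j\|-r)_+^2,$$
chosen by a fixed rule within the convex hull of the models. Such a choice exists because projecting onto the hull increases none of the distances. Define
$$u_j(w)=\Big(1-\frac r{\|\theta(w)-\theta_j\|}\Big)_+(\theta(w)-\theta_j),$$
with $u_j(w)=0$ if $\theta(w)=\theta_j$. First-order optimality gives $\sum_jw_ju_j(w)=0$, and we also have $\gamma\|u_j(w)\|\le1/8$. Hence the update below keeps $w$ a positive probability vector. We write $\operatorname{clip}$ for projection onto $[-G,G]$, and break ties by a fixed rule.

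> **Algorithm 1: Iterative Shortlisting**
>
> 1. Form $N=\lfloor n/b\rfloor$ disjoint batches $Z_1,\ldots,Z_N$ of size $b$. Let $\pi^{(0)}$ be uniform on $[k]$.
> 2. For $t=1,\ldots,N$:
>    - Run $\mathsf{Walk}(\pi^{(t-1)},Z_t)$ independently $200k$ times. Let $Y_j$ count the outputs equal to $j$.
>    - Set $\pi_j^{(t)}=(1+Y_j)/(201k)$ and $\widehat j_t=\operatorname{argmax}_j\pi^{(t)}_j$.
> 3. **Option I:** return $\widehat j_N$. **Option II:** return the most frequent of $\widehat j_1,\ldots,\widehat j_N$.
>
> $\mathsf{Walk}(\pi,Z)$: set $w=\pi$ and repeat the following.
>
> 1. With probability $q$, stop and return $\operatorname{argmin}_j\|\theta(w)-\theta_j\|$.
> 2. Draw a uniform coordinate $l\in[d]$. Draw a sign $\xi\in\{\pm1\}$ with mean $\operatorname{clip}(\partial_lF(\theta(w);Z))/(2G)$.
> 3. Update all weights simultaneously: $w_j\leftarrow w_j\,(1+\gamma\xi\,u_j(w)_l)$.

The walk queries one batch at many adaptively chosen points, where Assumption 2 gives no guarantee, and its output may be wrong most of the time. We compare it with an ideal walk driven by the population gradient, whose query points are independent of the batch. If the true cluster starts with weight $e^{-H}$, the expected relative entropy between the two walks is $O(H/(b\rho))$ plus a small constant. The output distribution of the real walk is therefore a much better starting point for the next round.

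### 4.3 Implementation

Algorithm 1 needs no communication beyond the $k$ models that IFCA already broadcasts. In expectation, one round evaluates at most $200k/q=O(kd\,bG^2/v^2)$ partial derivatives of the batch loss. Each step also computes $\theta(w)$, a convex problem that does not involve the data. We have not optimized the constants or the running time.

## 5 Theoretical Guarantees

### 5.1 Upper Bounds

We begin with the effect of one round.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $b\rho\ge150$. For a machine in cluster $j$, every round of Algorithm 1 satisfies*
$$\mathbb E\Big[\log\frac1{\pi_j^{(t)}}\,\Big|\,\text{earlier rounds}\Big]\le\frac{10^6}{b\rho}\,\log\frac1{\pi_j^{(t-1)}}+\frac1{100}.$$

We prove Theorem 1 in Appendix A. The contracting quantity starts at $\log k$, which explains the double logarithm in the guarantee for the whole algorithm.

**Corollary 1.** *Suppose Assumptions 1–4 hold. For a machine in any cluster:*

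*(a) If $\rho\ge10^8(\log k)^{1/n}$, then Option I with $b=1$ errs with probability at most $0.03$.*

*(b) For any $\rho>0$, Option II with $b=\lceil10^8/\rho\rceil\le n$ errs with probability at most $(1+\log k)\,e^{-\lfloor n/b\rfloor}$.*

We prove Corollary 1 in Appendix B. Compared with the bound for the smallest-loss rule, part (b) replaces the factor $k$ by $1+\log k$, and the $1/n$ decay by an exponential one. Thus $O((1+1/\rho)\log(\log k/\delta))$ samples give error probability $\delta\le 1/2$. This sample size does not depend on $d$, $L$, $\eta$, or the diameter of the set of models.

A constant rate of labeling errors biases any method that averages within estimated clusters. The bias can be removed by labeling each machine three times.

**Corollary 2.** *Suppose Assumptions 1–4 hold, and that Algorithm 1 with $n_0$ samples errs with probability at most $1/10$ in every cluster. Let $n\ge3n_0+1$. For every $\varepsilon>0$, there is an estimator with $\mathbb P(\max_j\|\widehat\theta_j-\theta_j^*\|\le\varepsilon)\to1$ as $m\to\infty$.*

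We prove Corollary 2 in Appendix C.

### 5.2 Lower Bound

Our main result shows that the exponent $1/n$ in Corollary 1(a) cannot be improved.

**Theorem 2.** *Let $k\ge16$ be a power of two, let $n\ge1$, and suppose*
$$1\le\rho\le c_1\frac{(\log k)^{1/n}}{(\log\log k)^9}.\tag{1}$$
*There are a loss $f$, points $\theta_1,\ldots,\theta_k$, constants with $\lambda^2\Delta^2/v^2=\rho$ and $\eta=v\Delta$, and instances $\mathcal I_s$ for $|s|\le\Delta/2$, with the following properties.*

- *Each $\mathcal I_s$ has $k$ equally likely clusters and satisfies Assumptions 1–3.*
- *In $\mathcal I_s$, we have $\|\theta_j-\theta_j^*\|=|s|$ and $\|\theta_j^*\|\le1$ for all $j$.*
- *Every sample loss $f(\cdot;z)$ is infinitely differentiable and $L$-smooth.*
- *We have $L/\lambda\le c_2(\log\log k)^3$ and $d\le c_2k\log\log k$.*

*Moreover, for every $m$ and every algorithm that sees the data of all machines:*

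*(a) In $\mathcal I_0$, each machine is mislabeled with probability at least $1/2$, even if the instance is known.*

*(b) For $0<s\le\Delta/2$, the data have the same distribution in $\mathcal I_s$ and $\mathcal I_{-s}$. In one of these two instances, with probability at least $1/2$, at least half of the $k$ returned models are at distance $s$ or more from every true model.*

We prove Theorem 2 in Appendix D. Taking $s=\frac15\sqrt{\lambda/L}\,\Delta$ in part (b) gives a valid warm start whose accuracy no algorithm can improve.

In the construction, clusters are strings of $M=\log_2k$ bits. A data point hides each bit with probability about $M^{-1/n}$, and any $n$ data points hide a common bit. The optimal model is spread along about $\log M$ directions, each of which is the tensor square of the previous one. Flipping one bit barely moves the first direction, but moves the last by a constant. A data point determines a projection that, on any fixed vector, acts almost like the projection onto these directions. This suffices to build an accurate sample loss.

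The example relies on the freedom that Ghosh et al. allow in the sample losses. If every $f(\cdot;z)$ were $\lambda$-strongly convex, the local empirical minimizer would lie within $\|\nabla F(\theta_j^*;Z)\|/\lambda$ of $\theta_j^*$. Rounding it to the nearest model would then fail with probability $O(1/(n\rho))$ for every $k$. Theorem 2 shows that smoothness of the sample losses gives no such guarantee.

To summarize, consider all instances with $k$ clusters and ratio $\rho$ that satisfy Assumptions 1–4. Let $n_{\rm id}(k,\rho)$ be the least $n$ at which labeling error $1/10$ is achievable on all of them. Let $n_{\rm mod}(k,\rho)$ be the least $n$ at which their models can be estimated to any accuracy as $m\to\infty$. Solving the conditions of Corollary 1, Corollary 2 and Theorem 2 for $n$ gives the following.

**Corollary 3.** *Let $k\ge16$ be a power of two and let $\rho\ge1$. Both $n_{\rm id}$ and $n_{\rm mod}$ are $O(\log\log k)$, and both are at least*
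$$\frac{\log\log k}{\log\rho+9\log\log\log k+c}.$$
*If $\rho>10^8$, then $n_{\rm id}\le n_0$ and $n_{\rm mod}\le3n_0+1$, where $n_0=\big\lceil\log\log k/\log(10^{-8}\rho)\big\rceil$.*

For large $k$ and $\rho\ge\log\log k$, both quantities are therefore $\Theta(1+\log\log k/\log\rho)$. When $\log\log\log k\ll\log\rho\ll\log\log k$, we also obtain the leading constant:
$$n_{\rm id}(k,\rho)=(1+o(1))\,\frac{\log\log k}{\log\rho}.$$

## 6 Conclusions and Future Work

The factor $k$ in the local sample requirement of IFCA can be reduced to $\log\log k$ by changing the algorithm, and it cannot be reduced much further. Our bounds leave a gap of $\log\log\log k$ at constant $\rho$. For model estimation, they determine the threshold only up to a constant factor even at large $\rho$, and Corollary 2 gives no rate in $m$. The lower bound is informative only for very large $k$. It would be interesting to close these gaps, to treat $\rho<1$ sharply, and to find a practical version of Algorithm 1.

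# Appendix

The value of $c$ may change from line to line.

## A Proof of Theorem 1

Assume the machine belongs to cluster 1, and condition on the earlier rounds. Write $\pi$ for the current weights, $H=\log(1/\pi_1)$, and $Z$ for the fresh batch. Since $\theta(w)$ lies in the convex hull of the models, $\|\nabla F^1(\theta(w))\|\le G$. Since $G\ge\lambda\Delta$, we have $q\le75/(b\rho)\le1/2$.

**The ideal walk.** Call a state $w$ *good* if stopping there returns 1, and *bad* otherwise. The ideal walk differs from $\mathsf{Walk}(\pi,Z)$ in two ways: it uses $\nabla F^1$ in place of the batch gradient, and it never stops at a bad state. Let $P_*$ be its law and $\mathbb E_*$ the corresponding expectation. Let $W$ be its number of updates, and $W_{\rm bad}$ the number made from bad states.

**Lemma 1.** *We have $\mathbb E_*W_{\rm bad}\le6400\,G^2dH/(\lambda^2\Delta^2)$ and $\mathbb E_*W\le1/q+\mathbb E_*W_{\rm bad}$.*

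We prove Lemma 1 in Appendix A.1. In particular, the ideal walk stops almost surely and returns 1.

**Change of measure.** The *record* of a walk is its finite sequence $(l_t,\xi_t)_{t\le W}$. The record determines all states and the output, without reference to $Z$. Let $P_Z$ be the law of the real walk's record given $Z$, and let $\alpha_Z$ be its probability of returning 1. Every record in the support of $P_*$ returns 1, so Jensen's inequality gives
$$\log\frac1{\alpha_Z}\le-\log\mathbb E_*\frac{P_Z}{P_*}\le\mathbb E_*\log\frac{P_*}{P_Z}.\tag{2}$$
Let $\mu_t,\mu_t^Z\in[-\frac12,\frac12]$ be the means of the $t$-th sign in the ideal and real walks, given the preceding record and $l_t$. On the support of $P_*$,
$$\log\frac{P_*}{P_Z}=W_{\rm bad}\log\frac1{1-q}+\sum_{t\le W}\log\frac{1+\xi_t\mu_t}{1+\xi_t\mu_t^Z}.$$

The summands are bounded and $\mathbb E_*W<\infty$, so we may take conditional expectations term by term. Averaging the $t$-th summand over $\xi_t$ gives a relative entropy, which is at most the corresponding $\chi^2$-divergence:
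$$\frac{(\mu_t-\mu_t^Z)^2}{1-(\mu_t^Z)^2}\le\frac43(\mu_t-\mu_t^Z)^2.$$
Clipping is a contraction. Hence, if the current state is $w$, averaging over $l_t$ gives at most
$$\frac{\|\nabla F(\theta(w);Z)-\nabla F^1(\theta(w))\|^2}{3G^2d}.$$
The law $P_*$ does not depend on $Z$. By Fubini's theorem and Assumption 2, averaging over $Z$ therefore bounds the contribution of each update by $v^2/(3bG^2d)=q/225$.

Lemma 1 gives $q\,\mathbb E_*W_{\rm bad}\le480000\,H/(b\rho)$. Using (2) and $\log\frac1{1-q}\le2q$, we obtain
$$\mathbb E_Z\log\frac1{\alpha_Z}\le2q\,\mathbb E_*W_{\rm bad}+\frac q{225}\mathbb E_*W\le\frac{10^6}{b\rho}H+\frac1{225}.\tag{3}$$

**Sampling error.** Given $Z$, the count $Y_1$ is binomial with parameters $200k$ and $\alpha_Z$. Thus $\mathbb E[(1+Y_1)^{-1}\mid Z]\le1/(200k\alpha_Z)$. By Jensen's inequality,
$$\mathbb E\Big[\log\frac{201k}{1+Y_1}\,\Big|\,Z\Big]\le\log\frac1{\alpha_Z}+\frac1{200}.$$
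Together with (3), this proves the theorem. ∎

### A.1 Proof of Lemma 1

Fix a state $w$, and write $\theta=\theta(w)$, $u=u_1(w)$ and $a=\|\theta-\theta_1\|$. Then $\|u\|=(a-r)_+$.

Smoothness and Assumption 4 give $F^1(\theta_1)-F^1(\theta_1^*)\le\lambda r^2/2$. By strong convexity,
$$\langle\nabla F^1(\theta),\theta-\theta_1\rangle\ge F^1(\theta)-F^1(\theta_1)+\frac\lambda2a^2\ge\frac\lambda2(a^2-r^2).$$
If $a>r$, multiplying by $(a-r)/a$ gives $\langle\nabla F^1(\theta),u\rangle\ge\frac\lambda2\|u\|^2$. This inequality is trivial if $a\le r$.

Clipping is inactive in the ideal walk, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence the expected increase of $\log w_1$ in one update is at least
$$\frac1d\Big(\frac\gamma{2G}\langle\nabla F^1(\theta),u\rangle-\gamma^2\|u\|^2\Big)\ge\frac{\lambda^2\|u\|^2}{64G^2d}\ge0.$$

The given models are at mutual distance at least $3\Delta/5$. At a bad state, $\theta$ is at least as close to another model as to $\theta_1$. So $a\ge3\Delta/10$ and $\|u\|\ge\Delta/10$, and the expected increase is at least $\lambda^2\Delta^2/(6400G^2d)$.

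The process $\log w_1$ starts at $-H$ and never exceeds zero. Freeze it when the walk stops, sum the expected increments up to a finite time, and let that time tend to infinity. This proves the first bound.

Each visit to a good state ends the walk with probability $q$, so the expected number of such visits is at most $1/q$. This proves the second bound. ∎

## B Proof of Corollary 1

Let $j$ be the true cluster and put $H_t=\log(1/\pi_j^{(t)})$. Then $H_0=\log k$, and $\widehat j_t=j$ whenever $H_t<\log2$.

**Part (a).** Since $\log k\ge1$, we have $10^6/\rho\le1/100$. Iterating Theorem 1 gives
$$\mathbb EH_n\le(10^6/\rho)^n\log k+\frac1{99}\le\frac1{100}+\frac1{99}.$$
Markov's inequality then gives $\mathbb P(H_n\ge\log2)\le0.03$.

**Part (b).** Let $I_t=\mathbf 1\{H_t\ge\log2\}$. Checking the two cases shows that $40^{I_t}(1+H_t)\le1+100H_t$. Since $b\rho\ge10^8$, Theorem 1 yields
$$\mathbb E\big[40^{I_t}(1+H_t)\mid\text{earlier rounds}\big]\le2(1+H_{t-1}).$$
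By induction, $\mathbb E\big[40^{I_1+\cdots+I_N}(1+H_N)\big]\le2^N(1+\log k)$.

Option II can fail only if $\sum_tI_t\ge N/2$. By Markov's inequality, this has probability at most $(2/\sqrt{40})^N(1+\log k)\le e^{-N}(1+\log k)$. ∎

## C Proof of Corollary 2

Each machine runs Algorithm 1 independently on three disjoint sets of $n_0$ points, and keeps one further point aside. Let $C_{jj'}$ be the probability that one run returns $j'$ on a machine in cluster $j$. The matrix $C$ is stochastic with $C_{jj}\ge0.9$, so it is strictly diagonally dominant and hence invertible. Writing $C_j$ for its rows, the three labels have joint law $\sum_jp_jC_j^{\otimes3}$.

We use the following case of the theorem of Kruskal (1977). Suppose $C,C'$ are invertible stochastic $k\times k$ matrices, $p,p'$ are positive vectors, and
$$\sum_jp_jC_j^{\otimes3}=\sum_jp'_j(C'_j)^{\otimes3}.$$
Then the pairs $(p_j,C_j)$ and $(p_j',C_j')$ agree up to order.

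Consider the compact set of pairs $(p',C')$ in which $p'$ is a probability vector and $C'$ is stochastic with diagonal at least $0.9$. Suppose such a pair produces the true law of the labels. Then $p'$ is positive, because the joint law of two labels is a matrix of rank $k$. Kruskal's theorem and the diagonal condition now give $(p',C')=(p,C)$. By compactness and the law of large numbers, a minimum-distance fit $(\widehat p,\widehat C)$ to the empirical label frequencies converges almost surely to $(p,C)$.

Let $J_i$ be the first label of machine $i$, and $z_i$ its unused point. For each fixed $\theta$ and $j'$, almost surely,
$$\frac1m\sum_{i=1}^m\mathbf 1\{J_i=j'\}f(\theta;z_i)\longrightarrow\sum_jp_jC_{jj'}F^j(\theta).$$
Solving this linear system with $(\widehat p,\widehat C)$ in place of $(p,C)$ gives estimates $\widehat F^j(\theta)\to F^j(\theta)$.

Let $\widehat\theta_j$ minimize $\widehat F^j$ over a finite $\frac\varepsilon2\sqrt{\lambda/L}$-net of the ball of radius $\Delta$ around $\theta_j$. Some point of the net has excess loss at most $\lambda\varepsilon^2/8$. So, almost surely, $\widehat\theta_j$ has excess loss at most $\lambda\varepsilon^2/2$ for all large $m$. Strong convexity then gives $\|\widehat\theta_j-\theta_j^*\|\le\varepsilon$. ∎

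## D Proof of Theorem 2

Write $k=2^M$ and index the clusters by $x\in\{\pm1\}^M$. Set
$$T=1+\lceil\log_2M\rceil,\qquad R=5T^{3/2},\qquad\lambda=R^{-2}.$$
Note that $T\le c\log\log k$. We rescale the parameter space at the end.

**Shares.** Let $Q\ge n$ be an integer with $\binom Qn\le M$, to be fixed below. Assign an $n$-element set $A_l\subseteq[Q]$ to each position $l\in[M]$, using every such set at least once. For $\tau\in[Q]$, put $E_\tau=\{l:\tau\in A_l\}$. Then:

- **(S1)** Every position lies in exactly $n$ of the sets $E_1,\ldots,E_Q$.
- **(S2)** For any $\tau_1,\ldots,\tau_n\in[Q]$, the sets $E_{\tau_1},\ldots,E_{\tau_n}$ have a common element.

A *share* of $x$ consists of a uniformly random $\tau\in[Q]$ together with the bits $(x_l)_{l\notin E_\tau}$.

**Directions.** For $t\in[T]$, define $\alpha_t\in(0,\pi/4)$ by $\cos2\alpha_t=\exp(-2^{t-1}/M)$, and let
$$\phi_t(x)=\bigotimes_{l=1}^M(\cos\alpha_t,\;x_l\sin\alpha_t)\in\mathbb R^k.$$
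For each $t$, these $k$ unit vectors form a basis of $\mathbb R^k$. With $d_H$ denoting Hamming distance,
$$\langle\phi_t(x),\phi_t(x')\rangle=\exp\big(-2^{t-1}d_H(x,x')/M\big).\tag{4}$$
For $t<T$, let $\mathcal M_t$ be the linear map from $\mathbb R^k$ to symmetric matrices given by
$$\mathcal M_t(\phi_{t+1}(x))=\phi_t(x)\phi_t(x)^\top\quad\text{for all }x.$$
By (4), it preserves the inner products of basis vectors. So it is an isometry when matrices carry the Frobenius norm.

We work in $(\mathbb R^k)^T$ and write $\theta=(\theta[1],\ldots,\theta[T])$. Let $\Pi_x$ be the orthogonal projection onto
$$V_x=\{(a_1\phi_1(x),\ldots,a_T\phi_T(x)):a\in\mathbb R^T\}.$$
Let $P_{x,\tau}$ be the orthogonal projection onto the sum of the spaces $V_{x'}$, over all $x'$ that agree with $x$ outside $E_\tau$. The share determines $P_{x,\tau}$.

**Lemma 2.** *For every $x$ and every fixed vector $u$, $\ \mathbb E_\tau\|(P_{x,\tau}-\Pi_x)u\|^2\le\frac nQ\|u\|^2$.*

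**A common chain function.** Fix an infinitely differentiable, convex, nondecreasing function $h$ with $h=0$ on $(-\infty,0]$ and $h'=1$ on $[1,\infty)$. Then $h(y)\ge(y-1)_+$. Define the convex function
$$\Psi(a)=h(5T-a_1)+\sum_{t=1}^{T-1}h\Big(\sqrt{1+a_t^2}-a_{t+1}-2\Big),\qquad a\in\mathbb R^T.$$
The next lemma provides a single smooth function that restricts to $\Psi$ on all the spaces $V_x$ at once.

**Lemma 3.** *There is an infinitely differentiable $\Phi:(\mathbb R^k)^T\to\mathbb R$ such that*
$$\Phi(a_1\phi_1(x),\ldots,a_T\phi_T(x))=\Psi(a)\quad\text{for all }x\text{ and }a.$$
*It satisfies $\|\nabla\Phi\|\le c\sqrt T$, $\|\nabla^2\Phi\|\le c$ and $\|\nabla^3\Phi\|\le c$ everywhere.*

**Sample losses.** Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,3]$ and 0 on $[4,\infty)$. Put
$$\chi(\theta)=\chi_0(\|\theta\|^2/R^2),\qquad U(\theta)=R^2\,h(\|\theta\|^2/R^2-2).$$
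We have $\|\nabla\chi\|\le c/R$ and $\|\nabla^2\chi\|\le c/R^2$. The function $U$ is convex with $\|\nabla^2U\|\le c$. It vanishes for $\|\theta\|^2\le2R^2$, and $\nabla^2U\succeq2I$ for $\|\theta\|^2\ge3R^2$.

Let $P$ be any orthogonal projection. Since $0\le\Phi(0)\le5T$, Lemma 3 gives $|\Phi(P\theta)|\le cR^2$ and $\|\nabla\Phi(P\theta)\|\le cR$ for $\|\theta\|\le2R$. By the product rule, the Hessian of $\chi(\theta)\Phi(P\theta)$ has norm at most a universal constant $c_0$. Define
$$\Gamma_P(\theta)=\chi(\theta)\Phi(P\theta)+c_0U(\theta)+\lambda\|\theta\|^2.$$
Every $\Gamma_P$ is infinitely differentiable and $L$-smooth for a universal constant $L\ge2$. The loss attached to a share is $\Gamma_{P_{x,\tau}}$, so the population loss is
$$F^x=\mathbb E_\tau\Gamma_{P_{x,\tau}}.$$

**The reference function.** We compare $F^x$ with $\Gamma_{\Pi_x}$, which is $2\lambda$-strongly convex. Indeed, for $\|\theta\|^2<3R^2$ its first term equals the convex function $\Phi\circ\Pi_x$. Elsewhere, the Hessian of $c_0U$ dominates that of the first term.

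Let $\bar a$ minimize $\Psi(a)+\lambda\|a\|^2$. This objective equals 1 at $(5T,\ldots,5T)$. Hence $\|\bar a\|\le R$, and every argument of $h$ in $\Psi(\bar a)$ is at most 2. It follows that $\bar a_1\ge5T-2$ and $\bar a_{t+1}\ge\bar a_t-4$, so $\bar a_T\ge T+2$.

Put $\bar\theta_x=(\bar a_t\phi_t(x))_{t\le T}$. Near this point, $\Gamma_{\Pi_x}(\theta)=\Phi(\Pi_x\theta)+\lambda\|\theta\|^2$. So $\bar\theta_x$ is the minimizer of $\Gamma_{\Pi_x}$. Since $2^{T-1}\ge M$, equation (4) gives
$$\|\bar\theta_x-\bar\theta_{x'}\|\ge\bar a_T\sqrt{2-2/e}\ge T+2\qquad(x\ne x').\tag{5}$$

**Lemma 4.** *Let $D_\tau=\Gamma_{P_{x,\tau}}-\Gamma_{\Pi_x}$. There is a universal constant $c_3\ge1$ such that, with $\sigma=c_3R\sqrt{n/Q}$, for every $\theta$ and every unit vector $u$,*
$$\mathbb E_\tau D_\tau(\theta)^2\le T\sigma^2,\qquad\mathbb E_\tau\|\nabla D_\tau(\theta)\|^2\le\sigma^2,\qquad\mathbb E_\tau\big(u^\top\nabla^2D_\tau(\theta)u\big)^2\le\sigma^2.$$

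We prove Lemmas 2–4 in Appendices D.1–D.3.

**Checking the assumptions.** Choose $Q=n\lceil c_3^2R^6\rho\rceil$, so that $\sigma\le\lambda/\sqrt\rho\le\lambda$. If $c_1$ is small enough, condition (1) gives
$$\binom Qn\le(eQ/n)^n\le(cT^9\rho)^n\le\log k\le M,$$
as the construction requires.

By the third bound in Lemma 4, $\nabla^2F^x\succeq(2\lambda-\sigma)I\succeq\lambda I$. As an average of $L$-smooth functions, $F^x$ is $L$-smooth. So Assumption 1 holds.

By the second bound, $\|\nabla F^x(\bar\theta_x)\|\le\sigma$. The minimizer $\widetilde\theta_x$ of $F^x$ is therefore within $\sigma/\lambda\le1$ of $\bar\theta_x$. By (5), Assumption 3 holds with $\Delta=T$.

A variance is at most the mean squared distance from any fixed value. So the first two bounds give Assumption 2 with $v=\lambda\Delta/\sqrt\rho\ge\sigma$ and $\eta=v\Delta\ge\sigma\sqrt T$.

**The instances.** Add one scalar coordinate $\vartheta$ to the parameter, so that $d=kT+1$. In $\mathcal I_s$, a data point $z$ from cluster $x$ consists of a share of $x$ and the number $y=s\prod_lx_l$. Its loss is
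$$f((\theta,\vartheta);z)=\Gamma_{P_{x,\tau}}(\theta)+\lambda(\vartheta-y)^2.$$
The added term is deterministic within each cluster, so Assumptions 1–3 still hold. The true and given models are
$$\theta_x^*=\Big(\widetilde\theta_x,\ s\prod_lx_l\Big),\qquad\theta_x=(\widetilde\theta_x,0).$$

We have $\|\theta_x^*\|\le R+1+T/2\le2R$. Replacing $f(\cdot\,;z)$ by $(2R)^{-2}f(2R\,\cdot\,;z)$ moves the models into the unit ball. This divides $\Delta$, $s$ and $v$ by $2R$, and $\eta$ by $4R^2$. It preserves $\lambda$, $L$, $\rho$ and the relation $\eta=v\Delta$.

**Proof of (a).** By (S2), some position $l$ is hidden in all $n$ shares of a machine. In $\mathcal I_0$ we have $y=0$, so flipping $x_l$ leaves the likelihood of the machine's data unchanged. The prior on $x$ is uniform, and the other machines are independent of this one. Hence no cluster has posterior probability above $1/2$.

**Proof of (b).** Given the $n$ shares of a machine, the bit $x_l$ is uniform and independent of the other bits. So $\prod_{l'}x_{l'}$ is a uniform sign given the shares. The joint law of the shares and $y$ is therefore the same for $s$ and $-s$. By independence, the same is true for the data of all $m$ machines.

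Every true model of $\mathcal I_s$ is at distance at least $\min\{2s,\Delta\}=2s$ from every true model of $\mathcal I_{-s}$. Thus each returned vector is at distance at least $s$ from all true models of one of the two instances. For any output, the event in (b) consequently holds for at least one of the instances. The output has the same law in both, so one of these two events has probability at least $1/2$. ∎

### D.1 Proof of Lemma 2

Both projections act blockwise, so it suffices to treat one block $t$. For $A\subseteq[M]$, obtain $e_A$ from $\phi_t(x)$ by rotating each tensor factor indexed by $A$ through a right angle. The vectors $e_A$ form an orthonormal basis of $\mathbb R^k$, and $e_\emptyset=\phi_t(x)$.

The two vectors $(\cos\alpha_t,\pm\sin\alpha_t)$ span $\mathbb R^2$. Hence, within this block, the range of $P_{x,\tau}$ is spanned by $\{e_A:A\subseteq E_\tau\}$. For $u$ in this block,
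$$\|(P_{x,\tau}-\Pi_x)u\|^2=\sum_{\emptyset\ne A\subseteq E_\tau}\langle u,e_A\rangle^2.$$
By (S1), a nonempty set $A$ is contained in at most $n$ of the $Q$ sets $E_\tau$. Averaging over $\tau$ completes the proof. ∎

### D.2 Proof of Lemma 3

Let $\nu=(\cos\alpha_1)^{-M}(1,0)^{\otimes M}$. Then $\langle\nu,\phi_1(x)\rangle=1$ for all $x$, and $\|\nu\|^2\le(\cos2\alpha_1)^{-M}=e$.

For $t<T$ and $\zeta=(u,u')\in\mathbb R^k\times\mathbb R^k$, define
$$\psi_t(\zeta)=\frac{u^\top\mathcal M_t(u')u+\operatorname{tr}\big(\mathcal M_t(u')^3\big)}{\|u\|^2+\|u'\|^2},\qquad\psi_t(0)=0.$$
Since $\mathcal M_t$ is an isometry, $|\psi_t(\zeta)|\le\|u'\|$. For every $x$ and all $(a,a')\ne(0,0)$,
$$\psi_t\big(a\phi_t(x),a'\phi_{t+1}(x)\big)=\frac{a^2a'+a'^3}{a^2+a'^2}=a',$$
and the value is also $a'$ at the origin. Now put
$$g_t(\zeta)=h\Big(\sqrt{1+\|u\|^2}-\psi_t(\zeta)-2\Big),$$
$$\Phi(\theta)=h\big(5T-\langle\nu,\theta[1]\rangle\big)+\sum_{t=1}^{T-1}g_t(\theta[t],\theta[t+1]).$$
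The restriction of $\Phi$ to each $V_x$ is $\Psi$.

It remains to bound the derivatives. For $\|\zeta\|\le1/2$, the argument of $h$ in $g_t$ is negative, so $g_t$ vanishes there.

The numerator of $\psi_t$ is the diagonal of a trilinear form of norm at most 2. This follows from the isometry property and $|\operatorname{tr}(ABC)|\le\|A\|_F\|B\|_F\|C\|_F$. The $i$-th derivative of $\|\zeta\|^{-2}$ has norm at most $c\|\zeta\|^{-2-i}$ for $i\le3$. By the product rule,
$$\|\nabla^i\psi_t(\zeta)\|\le c\|\zeta\|^{1-i}\le c\qquad\text{for }i=1,2,3\text{ and }\|\zeta\|\ge1/4.$$
The first three derivatives of $h$ and of $\sqrt{1+\|u\|^2}$ are also bounded by universal constants. Hence each of the $T$ terms of $\Phi$ is infinitely differentiable, with its first three derivatives bounded by $c$.

Each block $\theta[t]$ appears in at most two terms. The Cauchy–Schwarz inequality over blocks now gives $\|\nabla\Phi\|\le c\sqrt T$ and $\|\nabla^2\Phi\|,\|\nabla^3\Phi\|\le c$. ∎

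### D.3 Proof of Lemma 4

Write $P=P_{x,\tau}$, $\Pi=\Pi_x$, and $\delta(w)=\|(P-\Pi)w\|$. We have $D_\tau=\chi K_\tau$, where $K_\tau(\theta)=\Phi(P\theta)-\Phi(\Pi\theta)$. Since $\chi$ vanishes outside the ball of radius $2R$, we may assume $\|\theta\|\le2R$. Differentiating gives
$$\nabla K_\tau(\theta)=P\big(\nabla\Phi(P\theta)-\nabla\Phi(\Pi\theta)\big)+(P-\Pi)\nabla\Phi(\Pi\theta),$$
$$u^\top\nabla^2K_\tau(\theta)u=(Pu)^\top\nabla^2\Phi(P\theta)(Pu)-(\Pi u)^\top\nabla^2\Phi(\Pi\theta)(\Pi u).$$
By Lemma 3,
$$|K_\tau(\theta)|\le c\sqrt T\,\delta(\theta),\qquad\|\nabla K_\tau(\theta)\|\le c\,\delta(\theta)+\delta(\nabla\Phi(\Pi\theta)),$$
$$|u^\top\nabla^2K_\tau(\theta)u|\le c\,\delta(\theta)+c\,\delta(u).$$

The vectors $\theta$, $\nabla\Phi(\Pi\theta)$ and $u$ do not depend on $\tau$, and each has norm at most $cR$. By Lemma 2, the root mean square over $\tau$ is at most $c\sqrt TR\sqrt{n/Q}$ for the first quantity, and at most $cR\sqrt{n/Q}$ for the other two.

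Finally, $|\chi|\le1$, $\|\nabla\chi\|\le c/R$, $\|\nabla^2\chi\|\le c/R^2$ and $\sqrt T\le R$. By the product rule, multiplying by $\chi$ changes these three bounds only by a constant factor. ∎
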